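\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}

\newcommand{\As}{A_\star}
\newcommand{\Bs}{B_\star}
\newcommand{\Ks}{K_\star}
\newcommand{\Ps}{P_\star}
\newcommand{\Js}{J_\star}
\newcommand{\Kb}{\bar K}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of Logarithmic Regret for\\ Learning Linear Quadratic Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

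\begin{abstract}
We revisit the theorem of Cassel, Cohen and Koren that a linear quadratic regulator can be learned efficiently with $O(\log^2 T)$ expected regret if $B$ is known, or if $A$ is known and the optimal gain has full row rank. We prove both cases by one elementary argument. It gives $O(\log T)$ regret, with polynomial constants, for a deterministic algorithm that does not know the horizon. The algorithm puts a budget on the cumulative energy of the state. On every sample path, the loss in a phase is then bounded by a quartic polynomial in a few normalized martingales, and one fourth-moment estimate completes the proof. We also give a short derivation of the accompanying $\Omega(\sqrt T)$ lower bound.
\end{abstract}

\section{Introduction}

In a linear-quadratic regulator (LQR), a controller steers the system
\[
  x_{t+1}=\As x_t+\Bs u_t+w_t
\]
and pays a quadratic cost for the state $x_t$ and the action $u_t$. If both matrices must be learned along the way, the optimal regret after $T$ steps is of order $\sqrt T$ \citep{abbasi,cohen,mania,simchowitz}. \citet{cassel} showed that the regret drops to $O(\log^2T)$ when $\Bs$ is known, and also when $\As$ is known and the optimal gain is non-degenerate. \citet{jedra} later improved both bounds to $O(\log T)$.

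The reason for the fast rate is easy to state. The noise excites the system, so the unknown matrix can be estimated to accuracy $t^{-1/2}$, and the excess cost is quadratic in this error. The known proofs are long mainly because estimation and stability depend on each other. A poor estimate may destabilize the system, and a bound in expectation has to pay for this event.

In this paper we separate the two issues with a budget. During a phase that ends at time $n$, the learner plays its estimated gain as long as $\sum_t\norm{x_t}^2$ is below a fixed multiple of $n$, and a stabilizing gain after that. The phases grow by a large constant factor, so each new budget dwarfs the energy left by all earlier phases. As a result, a phase with an arbitrarily bad estimate costs only $O(n)$, and it does not spoil the next one. A failure probability of $O(1/n)$ is therefore affordable, and fourth moments provide it.

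\subsection{Setup: Learning in LQR}

We work in the model of \citet{cassel}. The states $x_t\in\mathbb R^d$ and actions $u_t\in\mathbb R^k$ follow the dynamics above, with $x_1=0$ and i.i.d.\ noise $w_t\sim\mathcal N(0,\sigma^2I)$. Let $J(K)$ be the long-run average expected cost of the policy $u_t=Kx_t$. Let $\Ks$ be its minimizer and $\Js=J(\Ks)$. The regret is
\[
  R_T=\sum_{t=1}^T\bigl(x_t^\top Qx_t+u_t^\top Ru_t-\Js\bigr).
\]
The learner is given $Q$, $R$, $\sigma$, a stabilizing gain $K_0$, and positive constants such that
\[
  \alpha_0I\preceq Q,R\preceq\alpha_1I,\qquad
  \norm{\As},\norm{\Bs}\le\vartheta,\qquad
  J(K_0)\le\nu_0 .
\]
We may assume $\vartheta\ge1$. Since $\Js\le\nu_0$, no separate bound on $\Js$ is needed.

Dividing states and actions by $\sigma$, we take $\sigma=1$. For general $\sigma$, replace $\nu_0$ by $\nu_0/\sigma^2$ and multiply the regret by $\sigma^2$. (The constants of \citet{cassel} also depend on this ratio.) We write $a\lesssim a'$ if $a\le Ca'$, where $C$ is a polynomial in $\alpha_0^{-1},\alpha_1,\vartheta,\nu_0,d,k$ with absolute coefficients. Norms are Euclidean or spectral, and $\norm{\cdot}_F$ is the Frobenius norm.

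\subsection{Main results}

The first two theorems imply Theorems 1 and 2 of \citet{cassel}. The algorithm in both is deterministic and does not take $T$ as input.

\begin{theorem}\label{thm:A}
If $\Bs$ is known, an efficient algorithm (Algorithm~\ref{alg}) guarantees, for all $T\ge2$,
\[
  \E[R_T]\le\poly(\alpha_0^{-1},\alpha_1,\vartheta,\nu_0,d,k)\,\log T .
\]
\end{theorem}

\begin{theorem}\label{thm:B}
If $\As$ is known and $\Ks\Ks^\top\succeq\mu_\star I$ for an unknown $\mu_\star>0$, an efficient algorithm (Algorithm~\ref{alg}) guarantees, for all $T\ge2$,
\[
  \E[R_T]\le\poly(\mu_\star^{-1},\alpha_0^{-1},\alpha_1,\vartheta,\nu_0,d,k)\,\log T .
\]
\end{theorem}

The third is their lower bound, which shows that the dependence on $\mu_\star$ cannot be removed.

\begin{theorem}\label{thm:lb}
Let $T\ge2$ and $\sigma>0$. Consider the two scalar systems with $Q=R=1$, $\As=\frac12$ and $\Bs=\pm\frac12T^{-1/4}$. Both are stabilized by $K_0=0$ and have $\Js\le J(K_0)\le2\sigma^2$. Every algorithm, even a randomized one that knows $\As$, has $\E[R_T]\ge\sigma^2(\sqrt T/5760-3)$ on one of them.
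\end{theorem}

\subsection{Discussion}

The contribution here is the proof, and the algorithm is designed for it; we do not reanalyze the algorithms of \citet{cassel}. The upper bounds rely only on the textbook facts \eqref{eq:lyap}--\eqref{eq:square} and on elementary inequalities. Everything else, including the perturbation bound for the Riccati equation, is proved below.

Several components of earlier proofs are no longer needed. We use no self-normalized confidence bound, no exponential tail bound for the noise or the Gram matrix, and no bound on the largest state. There is no warm-up stage, no exploration noise, no mixing time after a change of gain, and no induction over phases. The martingale estimate uses only eight moments of the noise, so the upper bounds extend to i.i.d.\ centered isotropic noise with a finite eighth moment, on which the constants then depend.

We have not optimized the polynomials. Our explicit bound for $\mu_\star\le1$ is of order $\mu_\star^{-2}\log T+\mu_\star^{-6}$, whose additive term has a higher degree than the $\mu_\star^{-2}\log^2T$ in the analysis of \citet{cassel}. The bounds of \citet{jedra} have a sharper dependence on the dimensions, and their algorithm does not need $\vartheta$ or $\nu_0$.

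\subsection{Related work}

\citet{cassel} run certainty equivalence in geometric phases, with a warm-up and a permanent abort rule. They bound the costs of warm-up, success and failure separately, using the confidence sets of \citet{abbasi}, a Gram matrix bound of \citet{cohen} and the perturbation theory of \citet{mania}. \citet{lee} and \citet{vignola} use the same three-way decomposition to obtain $O(\log^2T)$ regret for more general structured models.

The closest work to ours is that of \citet{jedra}, to whom the horizon-free $O(\log T)$ rate is due. We take three ideas from their algorithm: monitoring the cumulative state energy, testing excitation against a power of $t$, and delaying the data by one step. They switch gains by hysteresis between two superlinear thresholds. Their analysis shows by self-normalized concentration that the switching eventually stops, and then integrates over the confidence level. Our linear, phase-wise budget and the pathwise bound of Lemma~\ref{lem:phase} replace these steps. \citet{lu} use another temporary fallback, based on dwell times, for $\sqrt T$ regret.

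\citet{liu} obtains $O(\log T)$ regret with only two noise moments. That result concerns a small neighborhood of a known model, where a common Lyapunov function guarantees stability. Expressing regret through deviations from the optimal action, as we do in \eqref{eq:regret}, is standard; see for instance \citet{faradonbeh} and the lower bound of \citet{cassel}.

\section{Preliminaries}

This section states three lemmas of a standard kind. Their proofs are in Appendix~\ref{app}.

\subsection{Linear Quadratic Control}

We recall the following facts from \citet{bertsekas}. If $K$ stabilizes $(\As,\Bs)$, then $J(K)=\Tr P_K$, where $P_K\succeq0$ is the unique solution of
\begin{equation}\label{eq:lyap}
  P_K=Q+K^\top RK+(\As+\Bs K)^\top P_K(\As+\Bs K).
\end{equation}
If $(A,B)$ is stabilizable, its Riccati equation has a unique solution $P\succeq0$, and the optimal gain
\begin{equation}\label{eq:gain}
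  K=\mathcal K(A,B)=-(R+B^\top PB)^{-1}B^\top PA
\end{equation}
is stabilizing. After completing the square, the Riccati equation says that for all $x$ and $u$,
\begin{equation}\label{eq:square}
  x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)
  =x^\top Px+(u-Kx)^\top(R+B^\top PB)(u-Kx).
\end{equation}
For the true system the solution is $\Ps=P_{\Ks}$, and $\E[w_t^\top\Ps w_t]=\Tr\Ps=\Js\le\nu_0$. Summing the expectation of \eqref{eq:square} along the trajectory of any learner with finite expected cost gives
\begin{equation}\label{eq:regret}
  \E[R_T]=\E\sum_{t=1}^T(u_t-\Ks x_t)^\top(R+\Bs^\top\Ps\Bs)(u_t-\Ks x_t)-\E\bigl[x_{T+1}^\top\Ps x_{T+1}\bigr].
\end{equation}

The first lemma says that the optimal gain is locally Lipschitz. Such bounds appear in \citet{mania} and \citet{simchowitz}.

\begin{lemma}\label{lem:riccati}
There is a constant $1\le C_0\lesssim1$ such that if $\norm{A-\As},\norm{B-\Bs}\le\delta\le1/C_0$, then $(A,B)$ is stabilizable and $\norm{\mathcal K(A,B)-\Ks}\le C_0\delta$.
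\end{lemma}

The second is a small-gain estimate in the sense of \citet{zames}. Define
\[
  \kappa=\sqrt{\nu_0/\alpha_0},\qquad g=4\kappa^3\vartheta,\qquad
  X_n=\Bigl(\sum_{t=1}^n\norm{x_t}^2\Bigr)^{1/2},\qquad
  W_n=\Bigl(\sum_{t=1}^n\norm{w_t}^2\Bigr)^{1/2}.
\]
For $K\in\{K_0,\Ks\}$, equation \eqref{eq:lyap} gives $\alpha_0(I+K^\top K)\preceq P_K\preceq\nu_0I$. Hence $\norm{K}\le\kappa$, $\kappa\ge1$ and $g\ge4$.

\begin{lemma}\label{lem:gain}
Let $u_t=G_tx_t$ with $\norm{G_t}\le2\kappa$ for all $t$, and let $1\le s\le n$. For every noise sequence:
\begin{enumerate}[nosep,label=(\roman*)]
\item $X_s\le gX_{s-1}+W_s$;
\item if $K\in\{K_0,\Ks\}$ and $\norm{G_t-K}\le1/g$ for all $s<t\le n$, then $X_n\le gW_n+g^2X_s$.
\end{enumerate}
\end{lemma}

\subsection{A moment bound for martingales}

Our one probabilistic tool is a special case of an inequality of \citet{burkholder}.

\begin{lemma}\label{lem:moment}
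Let $(\F_t)$ be a filtration, and let $D_t$ be $\F_{t+1}$-measurable vectors in a Euclidean space, with finite fourth moments. Suppose that $\E[D_t\mid\F_t]=0$ and $\E[\norm{D_t}^4\mid\F_t]\le a_t^2$, where $a_t\ge0$ is $\F_t$-measurable. Then
\[
  \E\Bigl\lVert\sum_{t=1}^nD_t\Bigr\rVert^4\le70\,\E\Bigl(\sum_{t=1}^na_t\Bigr)^2 .
\]
\end{lemma}

\section{Proofs and Algorithms}

\subsection{Upper Bounds for Unknown \texorpdfstring{$\As$}{A} or \texorpdfstring{$\Bs$}{B}}

In both settings the learner faces a regression $y_t=\Theta_\star z_t+w_t$, and playing $u_t=Kx_t$ produces the regressor $z_t=H(K)x_t$. The notation is as follows.
\[
\begin{array}{l|ccccc}
 & \Theta_\star & y_t & z_t & H(K) & \mu\\ \hline
\As\text{ unknown} & \As & x_{t+1}-\Bs u_t & x_t & I & 1\\
\Bs\text{ unknown} & \Bs & x_{t+1}-\As x_t & u_t & K & \min\{\mu_\star,1\}
\end{array}
\]
Call $\xi(K)=\lambda_{\min}\bigl(H(K)H(K)^\top\bigr)$ the \emph{excitation} of $K$. In both settings $\xi(\Ks)\ge\mu$, and the function $\sqrt{\xi(K)}=\min_{\norm v=1}\norm{H(K)^\top v}$ is $1$-Lipschitz in $K$.

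Fix a fallback gain $\Kb$ with
\[
  \norm{\Kb-K_0}\le1/g\qquad\text{and}\qquad\xi(\Kb)\ge1/g^2 .
\]
If $\As$ is unknown, take $\Kb=K_0$. If $\Bs$ is unknown, then $k\le d$ because $\Ks$ has rank $k$. In that case obtain $\Kb$ by replacing each of the $k$ singular values $s$ of $K_0$ with $\max\{s,1/g\}$.

\begin{algorithm}[ht]
\caption{Certainty equivalence with an energy budget}\label{alg}
\begin{algorithmic}[1]
\State \textbf{set:} $b=4g\sqrt d$, \ $L=\lceil16g^{10}\rceil$, \ $n_i=L^i$, \ $\lambda_i=g^{-2}n_i^{-1/6}$.
\State \textbf{play} $u_1=G_1x_1$ with $G_1=\Kb$.
\For{\textbf{phase} $i=1,2,\dots$}
  \State $\Theta_i\gets$ the minimum-norm minimizer of $\sum_{t<n_{i-1}}\norm{y_t-\Theta z_t}^2$.
  \State $\hat K_i\gets$ the optimal gain \eqref{eq:gain} of the estimated system, if that system is stabilizable.
  \State $K_i\gets\hat K_i$ if it exists, $\norm{\hat K_i}\le2\kappa$ and $\xi(\hat K_i)\ge\lambda_i$; otherwise $K_i\gets\Kb$. \Comment{test}
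  \For{$t=n_{i-1}+1,\dots,n_i$}
    \State $G_t\gets K_i$ if $X_{t-1}\le b\sqrt{n_i}$; otherwise $G_t\gets\Kb$. \Comment{budget}
    \State \textbf{play} $u_t=G_tx_t$.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is efficient. At each step it updates $X_t^2$, $\sum z_tz_t^\top$ and $\sum y_tz_t^\top$, and once per phase it solves a least-squares problem and a Riccati equation. By construction,
\begin{equation}\label{eq:always}
  \norm{G_t}\le2\kappa,\qquad
  G_t\text{ is a function of }x_1,\dots,x_{t-1},\qquad
  \xi(G_t)\ge\lambda_i\text{ throughout phase }i .
\end{equation}
Since the gains are bounded, every $x_t$ has finite moments of all orders. We prove the two upper bounds in the following joint form.

\begin{theorem*}[Theorems~\ref{thm:A} and~\ref{thm:B} restated]
For all $T\ge2$, Algorithm~\ref{alg} satisfies $\E[R_T]\lesssim\mu^{-2}\log T+\mu^{-6}$.
\end{theorem*}

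We begin with the budget. It controls the energy whatever the estimates are, and under typical noise it never interrupts a good gain.

\begin{lemma}[Budget]\label{lem:budget}
On every sample path:
\begin{enumerate}[nosep,label=(\roman*)]
\item $X_{n_i}\le g^3(b\sqrt{n_i}+W_{n_i})$ for all $i\ge0$;
\item if $i\ge1$, $\norm{K_i-\Ks}\le1/g$, and $W_{n_j}\le2\sqrt{dn_j}$ for $j\in\{i-1,i\}$, then $G_t=K_i$ throughout phase $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $s\in[1,n_i]$ be the last time with $X_{s-1}\le b\sqrt{n_i}$; it exists because $X_0=0$. Earlier phases have smaller budgets, so $G_t=\Kb$ for all $s<t\le n_i$. The two parts of Lemma~\ref{lem:gain}, with $K=K_0$, give
\[
  X_{n_i}\le gW_{n_i}+g^2\bigl(gb\sqrt{n_i}+W_{n_i}\bigr)\le g^3\bigl(b\sqrt{n_i}+W_{n_i}\bigr).
\]
(ii) Let $t$ be in phase $i$, and suppose that $K_i$ was played at all earlier times of this phase. Apply Lemma~\ref{lem:gain}(ii) with $K=\Ks$, $s=n_{i-1}$ and $n=t-1$, and then part (i):
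\[
  X_{t-1}\le gW_{n_i}+g^2X_{n_{i-1}}
  \le2g\sqrt{dn_i}+g^5\bigl(b+2\sqrt d\bigr)\sqrt{n_i/L}.
\]
By the choice of $b$ and $L$, each term on the right is at most $\frac12b\sqrt{n_i}$. So $K_i$ is played at time $t$ as well.
\end{proof}

Next we collect the randomness of the problem in three martingales. With $\F_t=\sigma(w_1,\dots,w_{t-1})$, let
\[
  S_n=\sum_{t<n}w_tz_t^\top,\qquad
  N_n=\sum_{1<t<n}\bigl(z_tz_t^\top-\E[z_tz_t^\top\mid\F_{t-1}]\bigr),\qquad
  U_n=W_n^2-dn,
\]
and let
\[
  Z_i=n_i^{-1/2}\max\bigl\{\norm{S_{n_i}}_F,\ \norm{N_{n_i}}_F,\ |U_{n_i}|\bigr\}.
\]
Write $H_t=H(G_t)$ and $m_t=\As x_t+\Bs u_t$, so that $z_{t+1}=H_{t+1}(m_t+w_t)$. By \eqref{eq:always}, both $H_{t+1}$ and $m_t$ are $\F_t$-measurable. Therefore
\begin{equation}\label{eq:excite}
  \E[z_{t+1}z_{t+1}^\top\mid\F_t]=H_{t+1}(m_tm_t^\top+I)H_{t+1}^\top\succeq\xi(G_{t+1})\,I .
\end{equation}

\begin{lemma}[Fluctuations]\label{lem:Z}
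$\E[Z_i^4]\lesssim1$ for all $i\ge1$.
\end{lemma}

\begin{proof}
Each of $S_{n_i}$, $N_{n_i}$, $U_{n_i}$ is a sum of martingale differences $D_t$ over an initial segment of $\{1,\dots,n_i\}$. These are, respectively,
\[
  w_tz_t^\top,\qquad
  H_{t+1}\bigl(m_tw_t^\top+w_tm_t^\top+w_tw_t^\top-I\bigr)H_{t+1}^\top,\qquad
  \norm{w_t}^2-d .
\]
In all three cases $\norm{D_t}_F\lesssim(1+\norm{x_t})(1+\norm{w_t}^2)$, so Lemma~\ref{lem:moment} applies with $a_t\lesssim1+\norm{x_t}^2$. By Lemma~\ref{lem:budget}(i), $\sum_ta_t\lesssim n_i+W_{n_i}^2$. By Cauchy--Schwarz, $\E W_{n_i}^4\le n_i^2\,\E\norm{w_1}^4\lesssim n_i^2$. Each martingale thus has fourth moment $\lesssim n_i^2$.
\end{proof}

The remaining two lemmas hold on every sample path. The first turns excitation into accuracy.

\begin{lemma}[Estimation]\label{lem:est}
Suppose that $\xi(G_t)\ge\lambda>0$ throughout phase $i$, and that $\delta:=4C_0Z_i/(\lambda\sqrt{n_i})\le1$. Then $\hat K_{i+1}$ exists and $\norm{\hat K_{i+1}-\Ks}\le\delta$.
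\end{lemma}

\begin{proof}
Let $V=\sum_{t<n_i}z_tz_t^\top$. The number of its terms that belong to phase $i$ is $n_i-n_{i-1}-1\ge n_i/2$. By \eqref{eq:excite} and $\delta\le1\le C_0$,
\[
  V\succeq\tfrac12\lambda n_iI+N_{n_i}\succeq\bigl(\tfrac12\lambda n_i-Z_i\sqrt{n_i}\bigr)I\succeq\tfrac14\lambda n_iI .
\]
The normal equations read $(\Theta_{i+1}-\Theta_\star)V=S_{n_i}$, so $\norm{\Theta_{i+1}-\Theta_\star}\le\delta/C_0$. Now apply Lemma~\ref{lem:riccati}.
\end{proof}

In view of \eqref{eq:regret}, the loss in phase $i$ is measured by
\[
  \rho_i=\sum_{n_{i-1}<t\le n_i}\norm{u_t-\Ks x_t}^2\le9\kappa^2X_{n_i}^2 .
\]
We bound it by using Lemma~\ref{lem:est} twice. The weak excitation enforced by the test brings the gain near $\Ks$, and such a gain then has excitation of order $\mu$.

\begin{lemma}[Loss in one phase]\label{lem:phase}
Suppose that $n_i\ge n_\star:=(4C_0g^3L)^{12}\mu^{-6}$, and let $Z=\max\{Z_{i-2},Z_{i-1},Z_i\}$. Then $\rho_i\lesssim Z^4+\mu^{-2}Z^2$.
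\end{lemma}

\begin{proof}
Write $n=n_i$, and note that $i\ge12$. Lemma~\ref{lem:budget}(i) gives $X_n^2\lesssim n+W_n^2\lesssim n+Z\sqrt n$. If $Z>n^{1/4}$, this already shows that $\rho_i\lesssim Z^4$.

Assume then that $Z\le n^{1/4}$, so that $X_n^2\lesssim n$. For $j\in\{i-2,i-1,i\}$ we have $n_j\ge n/L^2\ge\sqrt n\ge Z^2$, and hence $W_{n_j}^2\le dn_j+Z\sqrt{n_j}\le4dn_j$. The noise condition of Lemma~\ref{lem:budget}(ii) thus holds for phases $i-1$ and $i$.

Let $j\in\{i-2,i-1\}$. By \eqref{eq:always} we may take $\lambda=\lambda_j$ in Lemma~\ref{lem:est} for phase $j$. Since $n\ge n_\star$,
\[
  \delta=4C_0g^2Z_jn_j^{-1/3}\le4C_0g^2L\,n^{-1/12}\le\sqrt\mu/g,
  \qquad\text{and}\qquad
  \lambda_{j+1}\le(L/n)^{1/6}\le\mu/4 .
\]
So $\norm{\hat K_{j+1}-\Ks}\le\sqrt\mu/g$. It follows that $\norm{\hat K_{j+1}}\le2\kappa$ and, because $\sqrt\xi$ is $1$-Lipschitz, that $\xi(\hat K_{j+1})\ge\mu/4\ge\lambda_{j+1}$. Thus $\hat K_{j+1}$ passes the test, and by Lemma~\ref{lem:budget}(ii) it is played throughout phase $j+1$.

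In particular, $\xi(G_t)\ge\mu/4$ throughout phase $i-1$. Apply Lemma~\ref{lem:est} to that phase again, now with $\lambda=\mu/4\ge\lambda_{i-1}$, which can only decrease $\delta$. We get $\norm{K_i-\Ks}\lesssim Z/(\mu\sqrt n)$. As $K_i$ is played throughout phase $i$,
\[
  \rho_i\le\norm{K_i-\Ks}^2X_n^2\lesssim\mu^{-2}Z^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:A} and~\ref{thm:B}]
By \eqref{eq:regret}, and since $x_1=0$ and $u_1=0$,
\[
  \E[R_T]\le(\alpha_1+\vartheta^2\nu_0)\sum_{i=1}^{\lceil\log_LT\rceil}\E[\rho_i].
\]
Lemma~\ref{lem:budget}(i) gives $\E[\rho_i]\lesssim n_i$ for every $i$, so the phases with $n_i<n_\star$ contribute $\lesssim n_\star\lesssim\mu^{-6}$ in total. Each other phase contributes $\lesssim\mu^{-2}$, by Lemmas~\ref{lem:Z} and~\ref{lem:phase}.
\end{proof}

\subsection{Lower Bound for Degenerate \texorpdfstring{$\Ks$}{K}}

The two-point construction and the use of Pinsker's inequality are those of \citet{cassel}, up to constants. We shorten the final step. In place of counting sign errors and applying Azuma's inequality, we integrate against the overlap of the two laws, as in Le Cam's method.

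\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $\sigma=1$ and write $\Bs=\pm\beta$, where $\beta^2=1/(4\sqrt T)\le3/16$. Both systems have $J(0)=4/3$ and the same Riccati solution $p\in[1,4/3]$. By \eqref{eq:gain} their optimal gains are $\mp h$, where
\[
  h=\frac{\beta p}{2(1+\beta^2p)}\in\Bigl[\frac\beta3,\frac{2\beta}3\Bigr].
\]
Let $\Prob_\pm$ be the two laws of $(x_1,u_1,\dots,x_T,u_T,x_{T+1})$. We may assume that the expected cost is finite under both. Put $r_\pm=\E_\pm\sum_{t\le T}(u_t\pm hx_t)^2$.

The dynamics can be written as $x_{t+1}=(\frac12-\beta h)x_t\pm\beta(u_t\pm hx_t)+w_t$, so
\[
  \E_\pm x_{t+1}^2\le\tfrac12\E_\pm x_t^2+2\beta^2\,\E_\pm(u_t\pm hx_t)^2+1 .
\]
Unrolling gives $\E_\pm x_{T+1}^2\le2+2\beta^2r_\pm$ and $\E_\pm\sum_{t\le T}x_t^2\le2T+4\beta^2r_\pm$. By \eqref{eq:regret},
\[
  \E_\pm[R_T]\ge r_\pm-\tfrac43(2+2\beta^2r_\pm)\ge\tfrac12r_\pm-3 .
\]
It therefore suffices to show that $r_++r_-\ge\sqrt T/1440$. For this we may assume $r_+\le\sqrt T/6$. Then
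\[
  \E_+\sum_{t\le T}u_t^2\le2r_++2h^2(2T+4\beta^2r_+)\le3r_++2\beta^2T\le\sqrt T .
\]
Given the past and $u_t$, the two laws of $x_{t+1}$ are unit-variance Gaussians whose means differ by $2\beta u_t$. The chain rule gives $\mathrm{KL}(\Prob_+\,\|\,\Prob_-)=2\beta^2\,\E_+\sum_{t\le T}u_t^2\le\frac12$. By Pinsker's inequality the total variation distance is at most $\frac12$. Hence the measure $\Lambda=\min\{\Prob_+,\Prob_-\}$ satisfies $\Lambda(E)\ge\Prob_+(E)-\frac12$ for every event $E$.

For $t\ge2$ the density of $x_t$ is at most $(2\pi)^{-1/2}<0.4$. So $\Lambda(|x_t|\ge\frac12)\ge0.1$ and $\int x_t^2\,d\Lambda\ge1/40$. Since $(u+hx)^2+(u-hx)^2\ge2h^2x^2$,
\[
  r_++r_-\ge2h^2\sum_{t=2}^T\int x_t^2\,d\Lambda\ge\frac{2\beta^2}{9}\cdot\frac T2\cdot\frac1{40}=\frac{\sqrt T}{1440}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori and Szepesv\'ari(2011)]{abbasi}
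Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. In \emph{COLT}, pages 1--26, 2011.

\bibitem[Bertsekas(1995)]{bertsekas}
D.~P. Bertsekas. \emph{Dynamic Programming and Optimal Control}. Athena Scientific, 1995.

\bibitem[Burkholder(1973)]{burkholder}
D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1(1):19--42, 1973.

\bibitem[Cassel et~al.(2020)]{cassel}
A.~Cassel, A.~Cohen, and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. In \emph{ICML}, pages 1328--1337, 2020. arXiv:2002.08095.

\bibitem[Cohen et~al.(2019)]{cohen}
A.~Cohen, T.~Koren, and Y.~Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. In \emph{ICML}, pages 1300--1309, 2019.

\bibitem[Faradonbeh et~al.(2020)]{faradonbeh}
M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis. On adaptive linear-quadratic regulators. \emph{Automatica}, 2020. arXiv:1806.10749.

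\bibitem[Jedra and Proutiere(2022)]{jedra}
Y.~Jedra and A.~Proutiere. Minimal expected regret in linear quadratic control. In \emph{AISTATS}, pages 10234--10321, 2022. arXiv:2109.14429.

\bibitem[Lee et~al.(2024)]{lee}
B.~D. Lee, A.~Rantzer, and N.~Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. In \emph{L4DC}, pages 980--992, 2024. arXiv:2401.00073.

\bibitem[Liu(2026)]{liu}
Z.~Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

\bibitem[Lu and Mo(2023)]{lu}
Y.~Lu and Y.~Mo. Almost surely $\sqrt T$ regret for adaptive LQR. arXiv:2301.05537, 2023.

\bibitem[Mania et~al.(2019)]{mania}
H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. In \emph{NeurIPS}, 2019. arXiv:1902.07826.

\bibitem[Simchowitz and Foster(2020)]{simchowitz}
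M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. In \emph{ICML}, 2020. arXiv:2001.09576.

\bibitem[Vignola et~al.(2026)]{vignola}
L.~Vignola, M.~Zeilinger, and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

\bibitem[Zames(1966)]{zames}
G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Part~I. \emph{IEEE Transactions on Automatic Control}, 11(2):228--238, 1966.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:riccati}}

We run the optimal gain of each system on the other. Let $(A_1,B_1)$ and $(A_2,B_2)$ be the two systems in either order. Suppose that the first is stabilizable, with optimal gain $K$ and Riccati solution $P_1\preceq2\nu_0I$. Put $\Gamma=Q+K^\top RK\succeq\alpha_0I$ and $M_j=A_j+B_jK$. By \eqref{eq:square}, $P_1=\Gamma+M_1^\top P_1M_1$. Hence $\norm K\lesssim1$, and so $\norm{M_j}\lesssim1$ and $\norm{M_1-M_2}\lesssim\delta$. It follows that for some $0\le\eta\lesssim\delta$,
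\[
  M_2^\top P_1M_2\preceq M_1^\top P_1M_1+\eta\Gamma=P_1-(1-\eta)\Gamma .
\]
Take $C_0$ large enough that $\eta\le\frac12$. Then $Y=P_1/(1-\eta)$ satisfies $Y\succeq\Gamma+M_2^\top YM_2$. By Lyapunov's criterion $M_2$ is stable, so the second system has a Riccati solution $P_2$. Setting $u=Kx$ in its identity \eqref{eq:square} gives $P_2\preceq\Gamma+M_2^\top P_2M_2$. Thus $Y-P_2\succeq M_2^\top(Y-P_2)M_2$. Iterating this inequality and using $M_2^m\to0$, we obtain
\[
  P_2\preceq Y\preceq(1+2\eta)P_1 .
\]

With the true system in the first position, this shows that $(A,B)$ is stabilizable and that its Riccati solution satisfies $P\preceq(1+2\eta)\Ps\preceq2\nu_0I$. We may therefore reverse the order, and the two bounds together give $\norm{P-\Ps}\lesssim\delta$.

Each of the four factors in \eqref{eq:gain} now has norm $\lesssim1$ and differs by $\lesssim\delta$ between the two systems. For the inverse, this follows from $E^{-1}-F^{-1}=E^{-1}(F-E)F^{-1}$ with $E,F\succeq\alpha_0I$. Hence $\norm{\mathcal K(A,B)-\Ks}\lesssim\delta$, and enlarging $C_0$ completes the proof. \qed

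\subsection{Proof of Lemma~\ref{lem:gain}}

Part (i) is the triangle inequality in $\ell_2$, since $x_1=0$ and $\norm{\As+\Bs G_t}\le3\kappa\vartheta\le g$.

For (ii), let $M=\As+\Bs K$ and $|x|=(x^\top P_Kx)^{1/2}$. By \eqref{eq:lyap}, $M^\top P_KM\preceq P_K-\alpha_0I\preceq(1-\kappa^{-2})P_K$, so $|Mx|\le(1-\frac1{2\kappa^2})|x|$. (This is the computation behind strong stability in \citealp{cohen}.) Write $x_{t+1}=Mx_t+e_t$ with $e_t=w_t+\Bs(G_t-K)x_t$. The triangle inequality in $\ell_2$ shows that $Y=(\sum_{t\le n}|x_t|^2)^{1/2}$ satisfies
\[
  Y\le\Bigl(1-\frac1{2\kappa^2}\Bigr)Y+\sqrt{\nu_0}\,\Bigl(\sum_{t\le n}\norm{e_t}^2\Bigr)^{1/2}.
\]
We have $X_n\le Y/\sqrt{\alpha_0}$. Also, $\norm{G_t-K}$ is at most $3\kappa$ for $t\le s$ and at most $1/g$ for $s<t\le n$. Hence
\[
  X_n\le2\kappa^3\Bigl(\sum_{t\le n}\norm{e_t}^2\Bigr)^{1/2}\le2\kappa^3\bigl(W_n+3\kappa\vartheta X_s+\vartheta X_n/g\bigr).
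\]
The last term contributes exactly $X_n/2$. So $X_n\le4\kappa^3W_n+12\kappa^4\vartheta X_s\le gW_n+g^2X_s$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Expanding $(\norm M^2+2\langle M,D\rangle+\norm D^2)^2$ and using $4\norm M\norm D^3\le2\norm M^2\norm D^2+2\norm D^4$ gives
\[
  \norm{M+D}^4\le\norm M^4+4\norm M^2\langle M,D\rangle+8\norm M^2\norm D^2+3\norm D^4 .
\]
Let $M_t=\sum_{s\le t}D_s$ and $a=\sum_{t\le n}a_t$. Apply the inequality to $M_{t-1}$ and $D_t$, take expectations, and sum over $t$. The terms linear in $D_t$ vanish. By Jensen's inequality, $\E[\norm{D_t}^2\mid\F_t]\le a_t$ and $\norm{M_{t-1}}^2\le\E[\norm{M_n}^2\mid\F_t]$. Therefore
\[
  \E\norm{M_n}^4\le\sum_{t\le n}\E\bigl[8a_t\norm{M_{t-1}}^2+3a_t^2\bigr]
  \le\E\bigl[8a\norm{M_n}^2+3a^2\bigr]
  \le\tfrac12\E\norm{M_n}^4+35\,\E a^2 .
\]
Since $\E\norm{M_n}^4$ is finite, rearranging proves the claim. \qed

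\end{document}
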